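# Static Speeds Lose Only a Constant Factor in Load Balancing of Interconnected Queues on Low-Dimensional Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much dynamic service rate control is worth in a network of servers that also balances its load. Arrivals are Poisson, workloads are exponential, the holding cost is the number of demands in the system, and the routing costs form a metric. Each server has its own convex effort cost and speed limit. We prove that every stable stationary policy can be replaced by one in which each server runs at a single speed whenever it is busy. For any $\varepsilon\in(0,1]$, this multiplies the effort cost of each server by at most $1+\varepsilon$, the mean delay by $O(\varepsilon^{-3})$, and the routing cost by $O(\beta\varepsilon^{-2})$. The parameter $\beta$ depends only on the metric. It is bounded for points in the plane, for planar graphs and in bounded doubling dimension, and it is $O(\log M)$ for any $M$ servers. The hidden constants do not depend on the effort costs, the number of servers or the load. Static speeds are therefore optimal up to a factor $O(\beta)$, whereas static routing can lose a factor approaching $M$. The result compares two classes of policies and does not compute an optimal one.**

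## I. Introduction

An operator of several datacenters has two ways to react to congestion. It can speed up a congested server and pay for the energy, or it can send demands elsewhere and pay for the routing. Lim and Tang [1] formulated the joint use of these controls as a Markov decision process. They proved that the optimal speeds are monotone for two servers, and they asked how far the joint solution can be decentralized. An optimal speed may depend on every queue length in the network. We show that, up to a constant factor on low-dimensional metrics, a server only needs to know whether its own queue is empty.

The comparison of static and dynamic speeds began with one server. George and Harrison [2] computed the gap numerically. Wierman, Andrew and Tang [3] proved that for quadratic effort cost, a server that sleeps when idle and otherwise runs at one speed is within a factor 2 of optimal. Vaze and Nair [4], [5] combined such speeds with random routing in parallel and tandem systems, with ratios that depend on the power-law effort costs. Khanna [6] recently obtained ratios for static speeds that are independent of the network. Worst-case algorithms for arbitrary effort costs use dynamic speeds [7], and for heterogeneous servers they also use speed augmentation [8]. To our knowledge, no earlier network guarantee for static speeds is uniform over all convex effort costs and all stable loads.

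Uniformity matters because real servers have speed limits and steep costs near them. In that regime the delay is determined by how well routing pools the fluctuations of different queues. Fixed routing probabilities are then far from optimal, and lower bounds computed from mean rates are far from tight. We avoid estimating the optimal cost at all. Instead, we simulate the given dynamic policy and show that servers with static speeds can follow the simulation.

Several ingredients are borrowed. Routing guided by a simulated system appears in [9], and requests issued by idle servers appear in [10]. Our clustering uses proportional fairness [11] and random partitions whose scale varies in space, as in [12]. The main new step is Lemma 3. It shows that the right to discard demands, at a rate comparable to the spare capacity, is worth only a constant factor in delay.

Section II gives the model and Section III states the main theorem. Section IV chooses the speeds, divides the network into clusters, and removes discards within a cluster. Section V combines these steps to bound the three costs. Section VI gives two examples that limit possible improvements, and Section VII concludes.

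## II. Model formulation

We use the model of [1] with the holding cost of its datacenter application. There is a set $\mathcal M=\{1,\dots,M\}$ of servers, each with a router. Demands reach the routers as independent Poisson processes with rates $\lambda_i\ge0$. Workloads are independent and exponential with mean 1. The state is the vector $\mathbf n$ of queue lengths, and $|\mathbf n|=\sum_j n_j$.

A demand is sent to a server on arrival and stays there. Sending it from router $i$ to server $j$ costs $d_{ij}\ge 0$. We assume that $d$ is symmetric, satisfies the triangle inequality, and has $d_{ii}=0$. Distinct servers may be at distance zero. Forwarding a demand twice cannot reduce its cost, so demands are sent directly.

Server $j$ runs at a speed $x\in[0,\bar\mu_j]$ and pays an effort cost at rate $c_j(x)$. The function $c_j$ is continuous, convex and nondecreasing, with $c_j(0)=0$. A server with finitely many operating points is covered by taking the convex hull of its cost, as in [1]. A single speed then means a fixed mixture of two operating points.

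A *stationary policy* specifies routing probabilities $\alpha_{ij}(\mathbf n)$ and speeds $\mu_j(\mathbf n)$, with $\mu_j(\mathbf n)=0$ when $n_j=0$. It is *stable* if it has a stationary distribution with finite mean. Fixing such a distribution, its effort, holding and routing cost rates are

$$P_j=\mathbb E\,c_j(\mu_j(\mathbf n)),\qquad H=\mathbb E|\mathbf n|,\qquad D=\sum_{i,j}\lambda_i\,\mathbb E\,\alpha_{ij}(\mathbf n)\,d_{ij}.$$

By Little's law, $H$ is proportional to the mean delay. We assume that a stable policy exists, and let $z^*$ be the infimum of $\sum_jP_j+H+D$ over stable policies.

A policy has *static speeds* if $\mu_j(\mathbf n)=s_j\mathbf 1\{n_j>0\}$ for constants $s_j$. Its routing may depend on the state. Let $z_s$ be the infimum of the same cost over stable policies with static speeds.

The metric enters through one number. Let $\beta\ge1$ be such that, for every $\Delta>0$, there is a random partition of $\mathcal M$ into sets of diameter at most $\Delta$ with

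$$\Pr(i\text{ and }j\text{ are separated})\le\beta d_{ij}/\Delta\quad\text{for all }i,j. \tag{1}$$

A randomly shifted square grid gives $\beta=2$ for points in the Euclidean plane. It is known that one can take $\beta=O(1)$ for shortest-path metrics of planar graphs [13], $\beta=O(k)$ in doubling dimension $k\ge1$ [14], and $\beta=O(\log M)$ for every metric [15].

Throughout, $C$ denotes an absolute constant whose value may change. For a vector $v$ and a set $Q$, we write $v(Q)=\sum_{j\in Q}v_j$. A long-run rate or mean is the upper limit of an expected time average.

## III. Near-Optimality of Static Speeds

*Theorem 1:* In the model of Section II, take any stable stationary policy, with costs $P_j,H,D$, and any $\varepsilon\in(0,1]$. There is a stable stationary policy with static speeds whose costs satisfy

$$P_j'\le(1+\varepsilon)P_j\ \text{ for all }j,\qquad H'\le C\varepsilon^{-3}H,\qquad D'\le C\beta\varepsilon^{-2}D.$$

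The new policy obeys the same speed limits. Its effort and delay guarantees do not depend on the metric. Taking $\varepsilon=1$ and a sequence of policies approaching $z^*$ gives the following.

*Corollary 1:* In the model of Section II, $z^*\le z_s\le C\beta z^*$. In particular, $z_s/z^*$ is bounded by an absolute constant when the servers lie in the plane or on a planar graph.

The proof starts from an affordable speed $s_j$ for each server. The work that the given policy performs above this speed is comparable to the spare capacity. We regard that work as discarded, and we also discard demands that cross between clusters of nearby servers.

It remains to serve the discarded demands with the spare capacity. This is the difficult part. The discards can come in long bursts, and the spare capacity can appear at other times and at other servers. Queued demands cannot be moved to meet it.

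## IV. Structural Properties

Fix the given policy, its stationary distribution, and $\varepsilon$. Put

$$y_{ij}=\lambda_i\mathbb E\,\alpha_{ij}(\mathbf n),\qquad y_j=\sum_iy_{ij}=\mathbb E\,\mu_j(\mathbf n),\qquad u_j=\Pr(n_j>0).$$

The new policy uses only the servers in $V=\{j:y_j>0\}$.

### A. Service Rates

*Lemma 1:* For each $j\in V$ there is a speed $s_j\in(y_j,\bar\mu_j]$ such that

$$\frac{c_j(s_j)}{s_j}\le(1+\varepsilon)\frac{P_j}{y_j},\qquad \frac{y_j}{s_j}\le u_j,\qquad \delta_j:=\mathbb E(\mu_j(\mathbf n)-s_j)^+\le\frac{s_j-y_j}{\varepsilon}.$$

*Proof:* We drop the index $j$. Conditional on being busy, the server has mean speed $v=y/u$ and mean effort $p=P/u$. Jensen's inequality gives $c(v)\le p$. Let $s$ be the largest $x\in[v,\bar\mu]$ with $c(x)\le(1+\varepsilon)xp/v$. The first two inequalities follow.

If $s=\bar\mu$, then $\delta=0$. If $p=0$, the policy uses only speeds of zero cost, so again $\delta=0$. Otherwise $c(s)=(1+\varepsilon)sp/v\ge(1+\varepsilon)p$, and so $s>v$. For $x\ge s$, convexity gives

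$$c(x)\ge(x-s)\frac{c(s)-c(v)}{s-v}\ge(x-s)\frac{\varepsilon p}{s-v}.$$

Taking expectations yields $\delta\le u(s-v)/\varepsilon\le(s-y)/\varepsilon$.

Finally, $s=y$ would force $\delta=0$, and hence $\mu(\mathbf n)=y$ almost surely. The support of the stationary distribution would then be closed under departures from this server. It would contain a state in which the server is empty and has speed zero, a contradiction. ■

Call $j$ *heavy* if $s_j\le(1+\varepsilon)y_j$, and *light* otherwise. A heavy server has $u_j\ge1/2$. Define the usable spare capacity by

$$\gamma_j=\begin{cases}s_j-y_j,& j\text{ heavy},\\ \varepsilon y_j/2,& j\text{ light}.\end{cases}$$

### B. Routing Policy

Give each demand arriving at router $i$ an independent *home*, equal to $j$ with probability $y_{ij}/\lambda_i$. Under the given policy, demands with home $j$ are sent to server $k$ at rate

$$f_{jk}=\sum_{i:\lambda_i>0}y_{ij}y_{ik}/\lambda_i .$$

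The row and column sums of $f$ are the $y_j$. By the triangle inequality,

$$F:=\sum_{j,k}f_{jk}d_{jk}\le2D.$$

Given a partition of $V$ into *clusters*, let $o_j$ be the sum of $f_{jk}$ over all $k$ outside the cluster of $j$. A cluster may lack the spare capacity to absorb this crossing traffic. The next lemma supplies static transfers that create it.

*Lemma 2:* There are a partition of $V$ and rates $x_{jl}\ge0$ such that

$$\sum_lx_{jl}=o_j,\qquad \sum_jx_{jl}\le\gamma_l/2, \tag{2}$$

$$\sum_{j,l}x_{jl}d_{jl}+\sum_Q\big(\gamma(Q)+o(Q)\big)\operatorname{diam}Q\le C\beta F. \tag{3}$$

*Proof:* If $F=0$, use the classes of servers at distance zero, and put $x=0$. Otherwise define

$$a_j=12\beta\Big(\sum_k(f_{jk}+f_{kj})d_{jk}+F/|V|\Big),\qquad a=\sum_ja_j=36\beta F.$$

We first choose a length scale at each server. Over $\pi_{jl}\ge0$ with $\sum_j\pi_{jl}\le\gamma_l/2$, maximize

$$\sum_ja_j\log\nu_j-\sum_{j,l}\pi_{jl}d_{jl},\qquad\text{where }\nu_j=\sum_l\pi_{jl}.$$

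Let $p_l\ge0$ be the multipliers of the capacity constraints, and put $R_j=\min_l(d_{jl}+p_l)$. The Karush–Kuhn–Tucker conditions give $R_j=a_j/\nu_j>0$, with the minimum attained whenever $\pi_{jl}>0$. Complementary slackness then gives

$$a=\sum_j\nu_jR_j=\sum_{j,l}\pi_{jl}d_{jl}+\tfrac12\sum_l\gamma_lp_l.$$

Since $R_l\le p_l$, we obtain

$$\sum_j\nu_jR_j=a,\qquad\sum_{j,l}\pi_{jl}d_{jl}\le a,\qquad\sum_l\gamma_lR_l\le2a. \tag{4}$$

Also $|R_j-R_k|\le d_{jk}$.

Next consider any nonempty $V'\subseteq V$. Draw $U$ uniformly from $[0,1)$ and give server $j$ the level $\lfloor\log_2R_j+U\rfloor$. Partition the servers of $V'$ at level $\ell$ using (1) with $\Delta=2^{\ell-1}$. This $\Delta$ lies between $R_j/4$ and $R_j$ for each server at that level. Every resulting part $Q$ therefore satisfies

$$\operatorname{diam}Q\le\min_{i\in Q}R_i. \tag{5}$$

Two servers receive different levels with probability at most $|\log_2R_j-\log_2R_k|\le2d_{jk}/\min(R_j,R_k)$. Hence they are separated with probability at most $6\beta d_{jk}(1/R_j+1/R_k)$.

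Let $\operatorname{cut}(Q)=\sum_{j\in Q,\,k\in V'\setminus Q}(f_{jk}+f_{kj})$. Then

$$\mathbb E\sum_Q\operatorname{cut}(Q)\le\sum_{j\in V'}a_j/R_j=\nu(V').$$

Some part in some outcome thus has $\operatorname{cut}(Q)\le\nu(Q)$. Starting from $V'=V$, make such a part a cluster, remove it, and repeat.

It remains to define $x$. For each ordered pair $(j,k)$ in different clusters, let $Q$ be the one of these two clusters that was removed first. For each $i\in Q$ and $l\in V$, add the amount $f_{jk}\pi_{il}/\nu(Q)$ to $x_{jl}$, and charge it to $(i,l)$. Since $\operatorname{cut}(Q)\le\nu(Q)$, the total charged to $(i,l)$ is at most $\pi_{il}$. This proves (2).

For each such amount, (5) gives $d_{ji}\le d_{jk}+R_i$. Therefore

$$d_{jl}\le d_{jk}+R_i+d_{il},\qquad R_j\le d_{jk}+2R_i.$$

Summing and using (4), both $\sum x_{jl}d_{jl}$ and $\sum o_jR_j$ are at most $F+2a$. Together with (4) and (5), this proves (3). ■

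### C. Removing Discards

We now consider an isolated system of $m$ stations. Station $j$ receives *tokens* as a Poisson process of rate $s_j$, and a token removes one demand from the station if any is present. Demands arrive as a Poisson process of rate $\Lambda<S=\sum_js_j$ and may carry i.i.d. marks. All these processes are independent. Put $\Gamma=S-\Lambda$.

A *guide* is a nonanticipating, possibly randomized controller that starts empty. It either assigns each arrival to a station or discards it. It may also discard queued demands at any time. Each assignment carries a nonnegative charge.

*Lemma 3:* Let $h\ge m$ and $A\ge1$. Suppose that, for every $t$, a guide has

- at most $h$ demands in expectation at time $t$;
- at most $A\Gamma t$ expected discards by time $t$;
- at most $rt$ expected charges by time $t$.

Then there is a nonanticipating controller that never discards and has a long-run mean of at most $CA^3h$ demands.

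The controller runs successive copies of the guide and divides the arrivals into two kinds. A *regular* arrival goes where the current copy assigns it, and these assignments incur charges at long-run rate at most $2r$. All other arrivals are *exceptional*, and their long-run rate is at most $CA^2\Gamma$.

*Proof:* Put $T=800h/\Gamma$ and $W=\lceil24000Ah\rceil$.

If $S/\Gamma<(W/h)^2$, send each arrival to station $j$ with probability $s_j/S$ and call it exceptional. The mean number of demands is $m\Lambda/\Gamma\le CA^2h$, and $\Lambda\le CA^2\Gamma$. We may thus assume

$$S/\Gamma\ge(W/h)^2. \tag{6}$$

*Step 1: Capping the guide.* Close every station with $s_jT<400$. Their total token rate is at most $400m/T\le\Gamma/2$. The open stations therefore have total rate $S'\ge S/2$, and $\Gamma'=S'-\Lambda$ satisfies $400h\le\Gamma'T\le800h$. Put $\kappa_j=\lfloor s_jT/64\rfloor$ for an open station and $\kappa_j=0$ for a closed one.

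Let $\tilde q_j$ be the guide's queue lengths. Define a capped guide with queue lengths $q_j\le\tilde q_j$. It copies the guide's assignments and its discards of arrivals, except that it discards an arrival assigned to $j$ when $q_j=\kappa_j$. It discards a queued demand only when needed to preserve $q_j\le\tilde q_j$.

Each discard caused by the cap is an upward step of $(\tilde q_j-\kappa_j)^+$. The number of these steps by time $T$ is at most $\tilde q_j(T)$ plus the number of downward steps. A downward step is a discard by the guide or a token received while $\tilde q_j>\kappa_j$. Since $s_j/(\kappa_j+1)\le400/T$, Markov's inequality bounds the expected number of such tokens, over all stations, by $400h$. Writing $g(t)$ for the number of discards of the capped guide, we get

$$\mathbb E|q(T)|\le h,\qquad\mathbb E\,g(T)\le2A\Gamma T+401h. \tag{7}$$

From now on we use only the capped guide and the open stations.

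*Step 2: Cycles.* A token at $j$ is *wasted* if $q_j=0$ just before it. Let $w(t)$ count wasted tokens. Counting arrivals and tokens shows that

$$|q(t)|+g(t)-w(t)+\Gamma't\quad\text{is a martingale starting at }0. \tag{8}$$

By (7), $\mathbb E\,w(T)\le W/8$.

The integer process $\Psi=|q|+g+w$ has upward jumps of size one. Let $\tau$ be the smaller of $T$ and the first time that $\Psi=W$. By (8), $\Psi(t)+\Gamma't$ is $2w(t)$ plus a martingale, so it is a nonnegative submartingale. Doob's inequality gives

$$\Pr(\tau<T)\le1/4,\qquad\mathbb E\tau\ge3T/4. \tag{9}$$

A *cycle* runs the guide from empty until time $\tau$. The next cycle starts a copy with fresh internal randomness. The cycles are i.i.d., and $\Psi\le W$ throughout each one.

Put $\theta=W^2/(hS')$ and $b_j=\lceil\theta s_j\rceil$. By (6), $\theta\le T/400$, so $b_j\le s_jT/200$. Hence

$$\kappa_j+3b_j\le s_jT/32,\qquad\sum_jb_j\le2W^2/h. \tag{10}$$

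*Step 3: A plan for each cycle.* We want to use the wasted tokens, even if they are concentrated at one unpredictable station. To do so, we send that station *spare* demands taken from other stations. The plan keeps a count $e_j$ of spares at each station, initially zero, and a first-in first-out list of requests.

- The first $b_j$ wasted tokens at $j$ are *early*. With the last of them, $j$ issues $b_j$ requests.
- A later wasted token at $j$ is *caught* if $e_j>0$. It lowers $e_j$ by one, and $j$ issues one new request. If $e_j=0$, the token is *lost*.
- Suppose the guide assigns an arrival to $k$ while a request is waiting, and $k$ has made fewer than $b_k$ *donations* in this cycle. Then $k$ makes a donation. The oldest request, say from $j$, is filled, $e_j$ increases by one, and the arrival is *meant for* $j$. The count $q_k$ still increases by one.
- Every other assigned arrival is meant for the station chosen by the guide.

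Unfilled requests are cancelled at the end of the cycle. The plan depends only on the current cycle. A station issues no more requests than it wastes tokens, so there are at most $w(\tau)\le W$ requests and donations. Also $e_j\le b_j$.

*Step 4: Few tokens are lost.* Call a station *available* while it has made fewer than $b_k$ donations. Unavailable stations have total token rate at most $W/\theta\le S'/2$.

Consider a request from its creation until it is filled or cancelled. During this period, every assignment to an available station is a donation, so there are at most $W$ of them. A token at an available station is wasted, or serves one of these assignments, or serves a demand present at the start of the period. There are thus at most $3W$ such tokens. They occur with intensity at least $S'/2$. By optional stopping, the expected length of the period, conditional on the past, is at most $6W/S'$.

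Station $j$ can lose a token only while it has $b_j$ waiting requests, and $s_j\le b_j/\theta$. The intensity of lost tokens is therefore at most the number of waiting requests divided by $\theta$. The number $\ell$ of lost tokens satisfies

$$\mathbb E\ell\le\frac1\theta\cdot\frac{6W}{S'}\cdot\mathbb E\,w(\tau)\le h. \tag{11}$$

Let $O_k$ be the number of early tokens and donations at $k$, and put

$$O=\sum_kO_k,\qquad I=g(\tau)+|q(\tau)|+|e(\tau)|.$$

The count $I$ is the number of demands that the plan leaves unserved, and $O$ will be the number of opportunities to serve such demands. We have

$$O_k\le2b_k,\qquad O\le2W,\qquad I\le W.$$

The number of donations is $|e(\tau)|$ plus the number of caught tokens. Hence $O-I=w(\tau)-\ell-g(\tau)-|q(\tau)|$. By (8), (9) and (11),

$$\mathbb E(O-I)=\Gamma'\mathbb E\tau-\mathbb E\ell\ge h. \tag{12}$$

*Step 5: The controller.* The controller keeps four accounts at each station: *planned*, *spare*, *stranded* and *stored* demands. The first two have sizes $q_j$ and $e_j$. An *address* is an independent draw of a station, equal to $k$ with probability $p_k=\mathbb EO_k/\mathbb EO$. The accounts change as follows.

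- An arrival that the guide discards is sent to the store at a new address.
- A queued demand that the guide discards becomes stranded where it is and receives an address. The same happens to all planned and spare demands at the end of the cycle.
- An arrival meant for $j$ goes to $j$ if no demand is stranded there. Otherwise a stranded demand at $j$ takes its place in the plan, and the arrival goes to the store at that demand's address.
- When $k$ makes a donation, its new planned place is filled by a demand stored at $k$. If the store is empty, a dummy demand is created.
- An early token serves a stored demand, and a lost token serves a stranded demand, if one is present. Other tokens serve planned or spare demands as the plan prescribes.

Dummies are subsequently treated like other demands. No queued demand changes station. The actual queue at each station is at most the sum of its four accounts, because every token serves the actual queue when it is nonempty.

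*Step 6: Stranded demands.* Let $Y_j$ and $Y_j'$ be the numbers stranded at $j$ at the start of this cycle and the next. Each arrival meant for $j$, and each lost token at $j$, is a chance to reduce this account by one.

Consider any final segment of the cycle, including its end. The planned and spare accounts finish empty. Balancing their inflow and outflow shows that the number of newly stranded demands minus the number of chances equals

$$(\text{initial }q_j+e_j)+(\text{donations by }j)+(\text{early tokens at }j)-(\text{all tokens at }j).$$

By (10), this is at most $s_jT/32$ minus the number of tokens at $j$ in the segment. Let $G_j\ge0$ be its maximum over final segments, including the empty one, and put $L_j=s_jT/4$. Then $G_j\le L_j/8$ and $\sum_jG_j\le I\le W$.

Let $\mathcal G_j$ be the event that $\tau=T$ and $j$ receives at least $s_jT/2$ tokens. By (9) and Chebyshev's inequality, $\Pr(\mathcal G_j)\ge1/2$. On $\mathcal G_j$, the displayed quantity for the whole cycle is at most $-L_j$. Lindley's recursion gives

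$$Y_j'\le Y_j-B_j+G_j,\qquad B_j=\min(Y_j,L_j)\mathbf 1_{\mathcal G_j}.$$

For $\phi_j(Y)=Y+Y^2/L_j$, it follows that

$$\phi_j(Y_j')-\phi_j(Y_j)\le-B_j(1+Y_j/L_j)+Y_j/4+2G_j.$$

Condition on the start of the cycle. The expectation of $B_j(1+Y_j/L_j)$ is at least $Y_j/2$, so

$$\mathbb E\sum_j\big(\phi_j(Y_j')-\phi_j(Y_j)\big)\le-|Y|/4+2W. \tag{13}$$

*Step 7: Stored demands.* At the start of the cycle, let $Z_k$ count stranded demands with address $k$, and let $X_k$ be $Z_k$ plus the number stored at $k$. Thus $|Z|=|Y|$. Stations with $p_k=0$ have $X_k=0$ and are omitted below.

The number $I_k$ of new addresses equal to $k$ is binomial with parameters $I$ and $p_k$. Each of the $O_k$ opportunities removes a stored demand if there is one. Therefore

$$X_k'\le X_k-U_k+I_k,\qquad U_k=\min(O_k,X_k-Z_k).$$

Since $X_k(O_k-U_k)\le O_k(Z_k+O_k)$,

$$X_k'^2-X_k^2\le2X_k(I_k-O_k)+2Z_kO_k+I_k^2+3O_k^2.$$

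The variables $I_k$ and $O_k$ are independent of the past. By (12) and the bounds preceding it,

$$\mathbb E(I_k-O_k)\le-p_kh,\qquad\mathbb EO_k\le2p_kW,$$
$$\mathbb EI_k^2\le p_kW+p_k^2W^2,\qquad\mathbb EO_k^2\le4p_kb_kW.$$

Divide by $p_k$, sum over $k$, and use (10). Conditional on the start of the cycle,

$$\mathbb E\sum_k\frac{X_k'^2-X_k^2}{p_k}\le-2h|X|+4W|Y|+26W^3/h. \tag{14}$$

By (13) and (14), the nonnegative function $\sum_kX_k^2/p_k+16W\sum_j\phi_j(Y_j)$ has expected increment at most $-2h|X|+58W^3/h$ per cycle. It is initially zero.

Sum this inequality over the cycles begun by time $t$. Whether a cycle is included is known at its start. By Wald's identity and (9), their expected number is at most $\frac43(t/T+1)$. A cycle lasts at most $T$, and during it the four accounts hold at most $|X|+W$ demands in total. The long-run mean number of demands is therefore at most

$$\tfrac43\big(29W^3/h^2+W\big)\le CA^3h.$$

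Each cycle has expected charges at most $rT$, which gives a rate of at most $2r$. Call an arrival exceptional if it is donated or sent to a store. There are at most $W$ donations per cycle. Each arrival sent to a store uses up one address, and at most $W$ addresses are drawn per cycle. The exceptional rate is thus at most $CW/T\le CA\Gamma$. ■

## V. Bounds on the Three Costs

*Proof of Theorem 1:* Use the speeds of Lemma 1 and the clusters of Lemma 2. Service at server $j$ is then driven by Poisson tokens of rate $s_j$. We first construct a routing rule with memory, and remove the memory at the end.

*Allocation to clusters.* A demand with home $j$ is *transferred* to $l$ with probability $x_{jl}/y_j$, independently of everything else. This is possible because $o_j\le y_j$. A transferred demand is handled by the cluster of $l$, and every other demand by the cluster of its home. The clusters receive independent Poisson streams.

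Fix a cluster $Q$, and let $\iota\le\gamma(Q)/2$ be the total rate of transfers to its members. Put

$$\Lambda=y(Q)-o(Q)+\iota,\qquad S=y(Q)+\gamma(Q),\qquad\Gamma=S-\Lambda.$$

Then $\Lambda$ is the cluster's arrival rate, and

$$\gamma(Q)/2+o(Q)\le\Gamma\le\gamma(Q)+o(Q). \tag{15}$$

If $Q$ has no heavy server, send each of its demands to $k\in Q$ with probability $y_k/y(Q)$, and call them all exceptional. Their rate is at most $S\le3\gamma(Q)/\varepsilon$. Server $k$ receives a Poisson stream of rate at most $(1+\varepsilon/2)y_k$.

Otherwise, form one station for each heavy server. If the set $L$ of light servers in $Q$ is nonempty, add one *auxiliary* station. This is a simulated first-in first-out queue with token rate $(1+\varepsilon/2)y(L)$. A demand sent to it is physically sent at once to $k\in L$ with probability $y_k/y(L)$. The controller does not use this draw or the tokens of the light servers. The total token rate of the stations is $S$.

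*The guide.* The guide for $Q$ simulates the whole network under the given policy, from an independent initial state with the stationary distribution. Write $\mathbf n(t)$ for the simulated state.

Untransferred demands with home in $Q$ are fed into the simulation at their original routers. Simulated Poisson arrivals bring the rate at each router $i$ up to $\lambda_i$. At a heavy server $j\in Q$, an actual token causes a simulated completion with probability $\min(\mu_j(\mathbf n),s_j)/s_j$. A separate clock causes *fast* completions at rate $(\mu_j(\mathbf n)-s_j)^+$. All other completions use simulated clocks. The process $\mathbf n(t)$ is then the stationary chain of the given policy.

If the simulation sends an actual demand from router $i$ to a heavy server $k\in Q$, the guide assigns it to $k$ with charge $d_{ik}$. It discards every other actual arrival, including all transferred demands. It discards a queued demand at $j$ when a fast completion would otherwise make its queue longer than $n_j$. Its queue at each heavy server is thus at most $n_j(t)$, and its auxiliary queue is empty.

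Let $H_Q$ be the sum of $\mathbb En_j$ over the heavy servers in $Q$. Each term is at least $1/2$, so there are at most $4H_Q$ stations. We take $h=4H_Q$. By Lemma 1 and (15), the expected discard rate is at most

$$\iota+o(Q)+y(L)+\sum_{j\in Q\setminus L}\delta_j\le\frac{\gamma(Q)}2+o(Q)+\frac{2\gamma(Q)}\varepsilon\le\frac{5\Gamma}\varepsilon.$$

We take $A=5/\varepsilon$. The charge rates of all clusters sum to at most $D$. We now use the controller of Lemma 3 in each of these clusters.

*Holding cost.* The heavy and auxiliary stations together have a long-run mean of at most $C\varepsilon^{-3}H$ demands.

Consider a light server $k$ behind an auxiliary station. Label each auxiliary token by the physical destination of the demand it serves, using a fresh draw when it serves none. The labels are i.i.d. and independent of the controller. Tokens labelled $k$ therefore form a Poisson process of rate $(1+\varepsilon/2)y_k$, independent of the service at $k$.

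Every demand sent to $k$ during $(t',t]$ either leaves the auxiliary station during that interval or is still there at time $t$. By Lindley's formula, the queue at $k$ is at most its share of the auxiliary queue plus an $M/M/1$ queue with rates $(1+\varepsilon/2)y_k$ and $s_k$. Since $s_k>(1+\varepsilon)y_k$, the latter has mean at most

$$\frac{6y_k}{\varepsilon s_k}\le\frac{6u_k}\varepsilon\le\frac{6\,\mathbb En_k}\varepsilon.$$

The same bound applies in clusters without heavy servers. Summing gives $H'\le C\varepsilon^{-3}H$.

*Effort cost.* A heavy server pays at most

$$c_j(s_j)\le(1+\varepsilon)s_jP_j/y_j\le(1+\varepsilon)^2P_j.$$

An auxiliary station has a finite long-run mean queue, so its long-run input rate is at most its token rate. A light server therefore completes demands at rate at most $(1+\varepsilon/2)y_j$. It pays $c_j(s_j)/s_j$ per completion on average, so its effort cost is also at most $(1+\varepsilon)^2P_j$.

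*Routing cost.* Regular arrivals cost at most $2D$ per unit time. For an exceptional arrival, bound the routing cost by the length of a path through its home, then through its transfer point if it has one, and finally within its cluster. Summed over all arrivals, the first two legs cost at most $D+\sum x_{jl}d_{jl}$. By Lemma 3, (15) and (3),

$$D'\le3D+\sum_{j,l}x_{jl}d_{jl}+C\varepsilon^{-2}\sum_Q\big(\gamma(Q)+o(Q)\big)\operatorname{diam}Q\le C\beta\varepsilon^{-2}D.$$

*Removing the memory.* Let $\sigma_t(\mathbf n)$ be the expected fraction of $[0,t]$ that the physical queues spend in state $\mathbf n$. Let $\sigma_t(\mathbf n,i,k)$ be the same time average, weighted by the conditional probability that an arrival at router $i$ would be sent to $k$. The holding bound makes these measures tight. Along a subsequence they converge to $\sigma(\mathbf n)$ and $\sigma(\mathbf n,i,k)$.

Define $\alpha'_{ik}(\mathbf n)=\sigma(\mathbf n,i,k)/\sigma(\mathbf n)$ when $\sigma(\mathbf n)>0$, and arbitrarily otherwise. The numbers of entries into and exits from any state differ by at most one. Hence $\sigma$ satisfies the balance equations for $\alpha'$ and the static speeds. The transition rates are bounded, so $\sigma$ is stationary.

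The effort and routing costs are bounded functions and pass to the limit. The holding bound passes to the limit by Fatou's lemma. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ■

## VI. Examples

The first example shows that routing cannot be made static in the same way. Let $d=0$, $\bar\mu_j=1$, $c_j=0$ and $\lambda_i=\rho<1$. With fixed routing probabilities, each server receives a Poisson stream. Whatever speeds are used, convexity of $x/(1-x)$ gives

$$H\ge M\rho/(1-\rho).$$

Joining the shortest queue pools the servers in heavy traffic, so that $(1-\rho)H\to1$ as $\rho\to1$ [16], [17]. Static routing thus loses a factor approaching $M$, even with dynamic speeds.

The second example shows that the delay factor in Theorem 1 must grow polynomially in $1/\varepsilon$. Take one server with $\lambda=1$, $\bar\mu=2$ and $c(x)=x^2$. Put $\eta=\sqrt\varepsilon/2$ and use the speeds

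$$\mu(n)=\frac{n^2}{(n+1)^2(1-\eta)}.$$

The stationary distribution is proportional to $(n+1)^2(1-\eta)^n$. Direct summation gives $H\le3/\eta$ and $\mathbb E(n+1)^{-2}\le\eta^2$. Since $\mathbb E\mu(n)=1$ and $-2/(n+1)\le\mu(n)-1\le2\eta$, the effort cost satisfies

$$P\le1+8\eta^2=1+2\varepsilon.$$

A static speed $s>1$ has effort cost $s$ and holding cost $1/(s-1)$. Requiring $s\le(1+\varepsilon)P$ forces $s\le1+5\varepsilon$. Therefore $H'/H\ge1/(30\sqrt\varepsilon)$.

## VII. Conclusion

We have compared static and dynamic speeds for exponential servers with convex effort costs, metric routing costs and a holding cost equal to the number of demands. Static speeds reproduce the effort cost of any stable stationary policy within $1+\varepsilon$ and its delay within $O(\varepsilon^{-3})$, on every metric and at every load. They reproduce its routing cost within $O(\beta\varepsilon^{-2})$. For networks in the plane, the joint control problem thus reduces, at a constant loss, to choosing capacities and solving a pure routing problem.

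Several questions remain. Our constants are large, and the best exponent of $1/\varepsilon$ in the delay bound lies between $1/2$ and $3$. We do not know whether $\beta$ can be removed, or whether a similar bound holds for asymmetric routing costs or server-dependent holding costs. Finally, our construction starts from a given policy, so it does not find good speeds or routing rules efficiently from the network data alone.
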